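# THE MINIMAX ERROR OF PVT-TYPE ALGORITHMS FOR THE MOREAU-YOSIDA REGULARIZATION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In one round of a parallel variable transformation (PVT) type method, each of $p$ processors uses an exact black-box solver to minimize a fixed Moreau-Yosida regularization of a strongly convex function on $R^n$ over an affine subspace of codimension at least $\lfloor\delta n\rfloor$. We determine the limit, as $n\to\infty$, of the minimax error after $N$ rounds, when the initial distance is bounded and no modulus of strong convexity is prescribed. For randomized methods it is $\delta$ times the error of the optimal proximal point method, for every fixed $p$. For deterministic methods, $\delta$ must be rounded up to the least $\tau$ for which $\tau I$ is an average of $p$ orthogonal projections of a Hilbert space. For a prescribed modulus, the number of rounds is determined up to a constant factor in the ill-conditioned case.

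2020 *Mathematics Subject Classification*: 90C25, 90C60, 68W10, 42C15.

*Key words*: Parallel variable transformation, Moreau-Yosida regularization, partial proximal minimization, oracle complexity, sums of projections.

**1. Introduction.** In the PVT algorithm of Fukushima [9], $p$ processors minimize a smooth function over $p$ affine subspaces, and a synchronization step combines their results. Pang and Xia [15] carried this scheme over to the problem

$$(1.1)\qquad \min_{x\in R^n}f(x),$$

where $f$ is finite and strongly convex but possibly nonsmooth. Their PVT-MYR algorithm works with the Moreau-Yosida regularization

$$(1.2)\qquad F(x)=\min_{z\in R^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\},$$

where $\lambda>0$ is fixed, and its subproblems have the form

$$(1.3)\qquad \min_y F(x+Ay),\qquad \operatorname{rank}A\le m.$$

Let $x^*$ solve (1.1) and let $f^*=f(x^*)$. We need two standard facts, see [11].

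**P1.** $F$ is convex and differentiable. One has $s=\nabla F(x)$ iff $s\in\partial f(x-\lambda s)$, and then $F(x)=f(x-\lambda s)+\frac\lambda2\|s\|^2$. This holds for every closed proper convex $f$.

**P2.** If $f$ is strongly convex with modulus $c$, then $F$ is strongly convex and $f(z)-f^*\ge\frac c2\|z-x^*\|^2$ for all $z$.

The analysis in [15] credits a subproblem only with the decrease of one gradient step, and it leaves the matrices $A$ largely free. We ask how much $p$ exact solutions of (1.3) are worth, compared with one gradient of $F$, when the matrices and the rest of the method are chosen in the best possible way.

To state the answer, put

$$(1.4)\qquad \delta_0=0,\qquad \delta_{j+1}=\frac1{p(1-\delta_j)},$$

and stop if the value $1$ is reached. This happens for $p\le3$. For $p\ge4$ the sequence increases to the smaller root of $pt(1-t)=1$. Define

$$(1.5)\qquad T_p=\{\delta_j\}\cup\{1-\delta_j\}\cup\{t: pt(1-t)\ge1\},\qquad \tau_p(\delta)=\min\{t\in T_p:t\ge\delta\}.$$

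Since $T_p$ is closed, $\tau_p$ is nondecreasing and left continuous. Kruglyak, Rabanovich and Samoilenko [13] proved that $t\in T_p$ iff $tI$ is an average of $p$ orthogonal projections of some nonzero Hilbert space. Let also $t_0=0$ and $t_k=\frac12\big(1+(1+4t_{k-1}^2)^{1/2}\big)$, so that $t_k^2-t_k=t_{k-1}^2$ and $t_k\ge k/2$.

Fix $p$, $N$ and $\delta\in(0,1]$, and let $m=n-\lfloor\delta n\rfloor$. We prove that the minimax error in $f$ after $N$ rounds, over strongly convex functions with $\|x^*\|\le R$, tends as $n\to\infty$ to

$$(1.6)\qquad \tau_p(\delta)\,\frac{R^2}{4\lambda t_N^2}\ \ \text{(deterministic methods)},\qquad \delta\,\frac{R^2}{4\lambda t_N^2}\ \ \text{(randomized methods)}.$$

Here a method sees the solution of each subproblem, with the value and gradient of $F$ there, and has no other access to $f$. For three processors the deterministic factor is as follows.

| $\lim m/n$ | $[0,\frac13)$ | $[\frac13,\frac12)$ | $[\frac12,\frac23)$ | $[\frac23,1)$ |
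|---|---|---|---|---|
| $\tau_3(\delta)$ | $1$ | $\frac23$ | $\frac12$ | $\frac13$ |

For $p\ge2$ the first jump is at $m/n=1/p$. The requirement in [15] that the subproblem dimensions add up to at least $n$ is therefore the threshold at which a deterministic round becomes worth more than one gradient. For $p\ge4$ there are infinitely many jumps.

The closest earlier result is due to Jang, Das Gupta and Ryu [12]. They proved the exact optimality of Güler's second proximal point method [10], which corresponds to the deterministic case $m=0$, $p=1$ of (1.6). Exact bounds for deterministic gradient methods were found by Drori [5], [6] and by Drori and Taylor [7]. For randomized or parallel methods, the bounds of Woodworth and Srebro [17] and of Diakonikolas and Guzmán [4] are not sharp in the constant.

All these works concern queries at points, and they hide the solution in directions orthogonal, or nearly so, to everything queried. The subspaces in (1.3) may span $R^n$ in a single round, and (1.6) shows that the bounds for point queries can then be beaten. To our knowledge (1.6) is new for every $\delta<1$, and its randomized part is new even for $\delta=1$.

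Section 2 defines the class of methods and gives an algorithm attaining (1.6). Section 3 finds a direction that is costly for $p$ given subproblems simultaneously. Section 4 proves the lower bounds and also treats a prescribed modulus. The appendix constructs the subspaces used by the algorithm.

**2. An accelerated PVT-MYR algorithm.** All projections below are orthogonal, and the initial point is the origin.

BASIC NOTATIONS

- $d=n-m$: the least admissible codimension.
- $\mathcal F_c$: the finite functions on $R^n$ that are strongly convex with modulus $c$ and satisfy $\|x^*\|\le R$.
- $\mathcal F$: the union of the classes $\mathcal F_c$ over $c>0$.
- $[\,\cdot\,]_+$: the positive part, taken componentwise.

**(D1)** We identify (1.3) with the pair $(x,P)$, where $P$ is the projection onto $(\operatorname{range}A)^\perp$, so that $\operatorname{rank}P\ge d$. By P2 it has a unique solution $\bar x$. Its *answer* is $(z,s,f(z))$, where $s=\nabla F(\bar x)$ and $z=\bar x-\lambda s$. By P1 this carries the same information as $(\bar x,\nabla F(\bar x),F(\bar x))$.

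**(D2)** In each of $N\ge1$ rounds, a *deterministic method* poses $p$ subproblems, which are arbitrary functions of the answers from earlier rounds. It then outputs a point $w$, which is an arbitrary function of all the answers. A *randomized method* also uses a random seed, and its rules are Borel measurable.

**(D3)** For a class $\mathcal C$, the number $\mathcal E_N^{\rm det}(\mathcal C)$ is the infimum over deterministic methods of $\sup_{f\in\mathcal C}(f(w)-f^*)$. The number $\mathcal E_N^{\rm ran}(\mathcal C)$ is defined likewise, with randomized methods and the expected error.

The first lemma identifies a subproblem with a partial proximal step in the sense of Bertsekas and Tseng [1].

**Lemma 2.1.** *The triple $(z,s,f(z))$ is the answer to $(x,P)$ iff*

$$(2.1)\qquad s\in\partial f(z),\qquad \lambda s=P(x-z).$$

Proof. A point $\bar x$ solves (1.3) iff $P(\bar x-x)=0$ and $P\nabla F(\bar x)=\nabla F(\bar x)$. Put $\bar x=z+\lambda s$ and use P1. $\square$

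The next statement follows from known constructions of tight fusion frames. A proof is given in the appendix.

**Proposition 2.1.** *For $1\le d\le n$ there are projections $P_1,\dots,P_p$ of rank $d$ in $R^n$ with $\frac1p\sum_lP_l\preceq\tau_p(d/n)I$.*

**Accelerated PVT-MYR Algorithm**

**Step 0 Initialization.** Choose an integer $K\ge1$. Set $x^{(0)}=0$ and $k=0$.

**Step 1 Parallelization.**

**Step 1a Choose the subspaces.** The deterministic version uses the projections of Proposition 2.1. The randomized version uses one processor, with $P_1$ the projection onto a fresh, uniformly random set of $d$ coordinates.

**Step 1b Solve $K$ subproblems.** Processor $l$ sets $z_0=v_0=x^{(k)}$. For $i=1,\dots,K$ it forms

$$x_i=(1-t_i^{-1})z_{i-1}+t_i^{-1}v_{i-1},$$

obtains the answer $(z_i,s_i,f(z_i))$ to $(x_i,P_l)$, and sets $v_i=v_{i-1}-2\lambda t_is_i$. Its candidate is $z_K$.

**Step 2 Synchronization.** Let $x^{(k+1)}$ be a candidate with the least value of $f$. Increase $k$ by one and return to Step 1.

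**End of the Algorithm**

Step 1b is Güler's second method [10] with partial proximal steps, and the usual potential argument applies to it.

**Lemma 2.2.** *The candidate of processor $l$ satisfies*

$$f(z_K)-f^*\le\frac{\|P_l(x^{(k)}-x^*)\|^2}{4\lambda t_K^2}.$$

Proof. By (2.1), $P_ls_i=s_i$ and $s_i^T(x_i-z_i)=\lambda\|s_i\|^2$. Hence

$$f(z_i)-f(y)\le s_i^T(x_i-y)-\lambda\|s_i\|^2\qquad\text{for all }y.$$

Add this inequality at $y=z_{i-1}$ and at $y=x^*$, with weights $t_{i-1}^2$ and $t_i$. This gives

$$\begin{aligned}t_i^2(f(z_i)-f^*)-t_{i-1}^2(f(z_{i-1})-f^*)&\le t_is_i^T(v_{i-1}-x^*)-\lambda t_i^2\|s_i\|^2\\&=\frac1{4\lambda}\big(\|P_l(v_{i-1}-x^*)\|^2-\|P_l(v_i-x^*)\|^2\big).\end{aligned}$$

It remains to sum over $i$. $\square$

**Theorem 2.1.** *Let either $\mathcal E_N=\mathcal E_N^{\rm det}$ and $\tau\ge\tau_p(d/n)$, or $\mathcal E_N=\mathcal E_N^{\rm ran}$ and $\tau\ge d/n$. Then, for all $1\le d\le n$,*

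$$(2.2)\qquad \mathcal E_N(\mathcal F)\le\frac{\tau R^2}{4\lambda t_N^2}.$$

*If $K=\lceil4\sqrt{\tau/(c\lambda)}\,\rceil$ and $N\ge K$, then also*

$$(2.3)\qquad \mathcal E_N(\mathcal F_c)\le\tfrac c2R^2\,8^{-\lfloor N/K\rfloor}.$$

Proof. For every $v$ we have $\min_l\|P_lv\|^2\le\tau\|v\|^2$ in the deterministic version, and $\mathbb E\|P_1v\|^2\le\tau\|v\|^2$ in the randomized one. By Lemma 2.2,

$$f(x^{(k+1)})-f^*\le\frac{\tau\|x^{(k)}-x^*\|^2}{4\lambda t_K^2},$$

in conditional expectation in the second case. Taking $K=N$ and $k=0$ gives (2.2). For the other choice of $K$, the right side is at most $\frac c{16}\|x^{(k)}-x^*\|^2$. By P2 each iteration then divides the squared distance by at least $8$, and (2.3) follows. $\square$

**3. A costly direction for $p$ subproblems.** By (2.1), the point $z$ in the answer to $(x,P)$ minimizes $f(z)+\frac1{2\lambda}\|P(z-x)\|^2$. Thus $\|Pu\|^2$ measures the cost of moving along a unit vector $u$. We look for one direction whose cost is nearly $\tau_p(d/n)$, or more, for all $p$ subproblems.

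By *weights* we mean numbers $\omega_l\ge0$ with $\sum_{l=1}^p\omega_l=1$. Spectra of weighted sums of projections can be described by Horn's inequalities, see Massey, Ruiz and Stojanoff [14]. We need an explicit bound that is uniform in the weights. To get it, we apply the two reflections of [13] to operator inequalities in place of identities.

The function $\nu(t)=t/(pt-1)$ is a decreasing involution of $(1/p,\infty)$. By (1.4),

$$(3.1)\qquad \nu(\delta_{j+2})=1-\delta_j$$

whenever $\delta_{j+2}$ is defined.

**Lemma 3.1.** *Let $P_1,\dots,P_p$ be projections in a Euclidean space of dimension $n\ge1$, and let $\omega_l$ be weights. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme eigenvalues of $S=\sum_l\omega_lP_l$. Suppose that $\delta_{j+1}$ is defined.*

a. *If all ranks are greater than $\delta_jn$, then $\sigma_{\max}\ge\delta_{j+1}$.*

b. *If all ranks are less than $\delta_{j+1}n$, then $\sigma_{\min}\le\delta_j$.*

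Proof. By shrinking the ranges $W_l$ in (a), or enlarging them in (b), we may assume that they have a common dimension $d$. Taking traces gives $\sigma_{\min}\le d/n\le\sigma_{\max}$.

For $t>1/p$ put $\chi_l=\omega_l/t$, so that $\sum_l(1-\chi_l)=1/\nu(t)$. On the external orthogonal sum $W_1\oplus\dots\oplus W_p$ define $\Phi y=\sum_l\sqrt{\chi_l}\,y_l$. Then $\Phi\Phi^T=S/t$, and the diagonal blocks of $\Phi^T\Phi$ are $\chi_lI$.

Let $E=\ker\Phi$, let $n'=\dim E$, and let $\Pi$ be the projection onto $E$. Let $\pi_l:E\to W_l$ be the coordinate maps and put $M_l=\pi_l^T\pi_l$. Then $\sum_lM_l=I_E$. Moreover, $M_l$ has the same nonzero eigenvalues as $\pi_l\pi_l^T$, which is the $l$th diagonal block of $\Pi$. We prove both parts by induction on $j$.

(a) For $j=0$ we have $\sigma_{\max}\ge\max_l\omega_l\ge1/p=\delta_1$.

Let $j\ge1$ and take $t=\sigma_{\max}\ge d/n>1/p$. Then $\chi_l\le1$ and $n'\ge pd-n>0$. Since $\Phi^T\Phi\preceq I-\Pi$, we have $M_l\preceq(1-\chi_l)Q_l$, where $Q_l$ projects onto the range of $M_l$ and has rank at most $d$. With the weights $\omega_l'=\nu(t)(1-\chi_l)$, it follows that

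$$0\preceq\sum_l\omega_l'(I_E-Q_l)\preceq(1-\nu(t))I_E.$$

We claim that $1-\nu(t)\ge\delta_{j-1}$. For $j=1$ this is now clear. For $j\ge2$ it follows from (a) for $j-2$, because

$$\operatorname{rank}(I_E-Q_l)/n'\ge1-\nu(d/n)>1-\nu(\delta_j)=\delta_{j-2}.$$

By (3.1) the claim says that $\nu(t)\le\nu(\delta_{j+1})$. Hence $t\ge\delta_{j+1}$.

(b) For $j=0$ we have $pd<n$, so $S$ is singular. For $j=1$ we have $(p-1)d<n$. Some unit vector is then annihilated by all the projections except possibly one of least weight, so $\sigma_{\min}\le1/p$.

Let $j\ge2$ and suppose that $t=\sigma_{\min}>\delta_j$. Then $\Phi$ is onto, $n'=pd-n>0$, and $\Phi^T\Phi\succeq I-\Pi$. If $\chi_l<1$, it follows that $M_l\succeq(1-\chi_l)Q_l$ for a projection $Q_l$ of rank $d$. If $\chi_l\ge1$, put $Q_l=I_E$. Thus

$$\sum_l[1-\chi_l]_+Q_l\preceq I_E,\qquad \sum_l[1-\chi_l]_+\ge1/\nu(t).$$

For weights $\omega'_l$ proportional to $[1-\chi_l]_+$, we obtain

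$$\sum_l\omega'_l(I_E-Q_l)\succeq(1-\nu(t))I_E\succ\delta_{j-2}I_E.$$

Each ratio $\operatorname{rank}(I_E-Q_l)/n'$ equals $0$ or $1-\nu(d/n)$, and so is less than $1-\nu(\delta_{j+1})=\delta_{j-1}$. This contradicts (b) for $j-2$. $\square$

**Lemma 3.2.** *If all the projections in Lemma 3.1 have rank $d$, then $\sigma_{\max}\ge\tau_p(d/n)$.*

Proof. If $d/n\in T_p$, take the trace. If $\delta_j<d/n<\delta_{j+1}$, use part (a). If $1-\delta_{j+1}<d/n<1-\delta_j$, apply part (b) to the projections $I-P_l$. $\square$

Lemma 3.2 gives a good vector for each choice of weights. We combine such vectors by Blackwell's approachability argument [2].

**Theorem 3.1.** *Let $P_1,\dots,P_p$ be projections of rank at least $d$ in $R^n$. Let $Z$ be a subspace and $J$ a positive integer with $q:=\dim Z+(p+1)J<d$. Then there is a unit vector $u\perp Z$ such that*

$$\|P_lu\|^2\ge\tau_p\Big(\frac{d-q}n\Big)-\sqrt{p/J},\qquad l=1,\dots,p.$$

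Proof. Put $\tau=\tau_p((d-q)/n)$. A subspace $Y$ of codimension at most $q$ contains a $(d-q)$-dimensional subspace of the range of each $P_l$. Apply Lemma 3.2 in $Y$ to these subspaces. For any weights, it yields a unit vector $v\in Y$ with $\sum_l\omega_l\|P_lv\|^2\ge\tau$.

Set $D_0=0\in R^p$. For $i=1,\dots,J$, let $Y$ be the orthogonal complement of $Z$ and of all $v_{i'}$ and $P_lv_{i'}$ with $i'<i$. Choose $v_i\in Y$ as above, for weights proportional to $[D_{i-1}]_+$, or for any weights if this vector is zero. Put

$$a_i=(\tau-\|P_lv_i\|^2)_{l=1}^p,\qquad D_i=D_{i-1}+a_i.$$

Then $[D_{i-1}]_+^Ta_i\le0$ and $\|a_i\|^2\le p$, so

$$\|[D_i]_+\|^2\le\|[D_{i-1}]_++a_i\|^2\le\|[D_{i-1}]_+\|^2+p.$$

Every component of $D_J$ is therefore at most $\sqrt{pJ}$. By the imposed orthogonality, $u=J^{-1/2}\sum_iv_i$ is a unit vector and

$$\|P_lu\|^2=J^{-1}\sum_i\|P_lv_i\|^2\ge\tau-\sqrt{p/J}.\qquad\square$$

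**4. Optimal rate of convergence.** We construct a function that reveals only one of $N+1$ hidden directions in each round. Fix $c>0$, $\tau\in(0,1]$ and $L\in(c,\,c+\tau/\lambda)$. Let $\gamma_k$ and $r_k$, $k=1,\dots,N+1$, be positive numbers satisfying the following conditions.

**(B1)** $\alpha_k:=\gamma_k-cr_k>0$ for all $k$, and $\|r\|<R$.

**(B2)** $\gamma_{k+1}r_{k+1}=\alpha_k(r_k-\gamma_k/L)$ for $k=1,\dots,N$.

Condition (B2) is the counterpart of the chain condition of Drori and Taylor [7], see also [6]. For $\zeta\in R^{N+1}$ define

$$(4.1)\qquad h_0(\zeta)=\gamma_1(r_1-\zeta_1)+\sum_{k=1}^N\big[\alpha_k(\zeta_k-\gamma_k/L)-\gamma_{k+1}\zeta_{k+1}\big]_++\big[\alpha_{N+1}(\zeta_{N+1}-r_{N+1})\big]_+ .$$

Put $\psi(\zeta)=\frac c2\|\zeta\|^2+h_0(\zeta)$ and $b=\gamma_{N+1}r_{N+1}-\frac c2r_{N+1}^2>0$.

By (B2), the argument of the $k$th bracket equals $\alpha_k(\zeta_k-r_k)-\gamma_{k+1}(\zeta_{k+1}-r_{k+1})$ for $k\le N$. In particular $h_0(r)=0$. Replacing all brackets by their arguments gives $h_0(\zeta)\ge-cr^T(\zeta-r)$. Replacing the last bracket by zero instead gives

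$$h_0(\zeta)\ge-c\sum_{k\le N}r_k(\zeta_k-r_k)+\gamma_{N+1}(r_{N+1}-\zeta_{N+1}).$$

Consequently,

$$(4.2)\qquad \psi(\zeta)-\psi(r)\ge\tfrac c2\|\zeta-r\|^2,\qquad \psi(\zeta)-\psi(r)\ge b-\gamma_{N+1}\zeta_{N+1}.$$

For $0<\mu\le\min\{1,\lambda\}$ let $h(\zeta)=h_0(\zeta)+\mu\|\zeta\|_1$, and let $G$ be a Lipschitz constant of $h$ valid for all such $\mu$. Let $u_1,\dots,u_{N+1}\in R^n$ be orthonormal and put $U_k=(u_1,\dots,u_k)$. Identifying $R^k$ with $R^k\times\{0\}\subset R^{N+1}$, define

$$(4.3)\qquad H_k(z)=\min_{\zeta\in R^k}\Big\{h(\zeta)+\frac1{2\mu}\|z-U_k\zeta\|^2\Big\},$$

$$(4.4)\qquad f_k(z)=\tfrac c2\|z\|^2+\max\big\{H_k(z),\ \mu^{-1}(\|z\|^2-R^2)\big\}.$$

By P1, $H_k$ is convex and differentiable. Its gradient is $(z-U_k\zeta)/\mu$, where $\zeta$ attains the minimum in (4.3), and $\|\zeta-U_k^Tz\|\le\mu G$. Also

$$(4.5)\qquad H_{N+1}(z)\le H_k(z)\le h(0)+\|z\|^2/(2\mu).$$

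The function $f_k$ is finite, is strongly convex with modulus $c$, and depends only on $u_1,\dots,u_k$. The objective will be $f_{N+1}$.

The quadratic term in (4.3) keeps $z$ near the span of the $u_i$, which forces a subproblem to pay the cost $\|Pu_k\|^2$. The $\ell_1$ term absorbs small correlations with unrevealed directions. The radial term in (4.4) deals with distant queries, a device used for point queries in [4].

In the next two lemmas, "small" means that first $\mu$ and then $\eta>0$ are taken sufficiently small. The thresholds do not depend on $n$, on the vectors $u_i$, or on any subproblem.

**Lemma 4.1.** *Let $\varepsilon>0$. For small $\mu$ and $\eta$, the function $f=f_{N+1}$ belongs to $\mathcal F_c$, and*

$$(4.6)\qquad |u_{N+1}^Tw|\le\eta\|w\|$$

*implies $f(w)-f^*\ge b-\varepsilon$.*

Proof. Write $U=U_{N+1}$. The Lipschitz property gives $H_{N+1}(z)\ge h_0(U^Tz)-\mu G^2/2$. Since $\|r\|<R$, we also have $f(Ur)\le\psi(r)+\mu\|r\|_1$. With $C_0=G^2/2+\|r\|_1$, it follows that

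$$(4.7)\qquad f(z)-f(Ur)\ge\psi(U^Tz)-\psi(r)+\tfrac c2\|z-UU^Tz\|^2-C_0\mu.$$

At $z=x^*$, (4.2) and (4.7) give $\frac c2\|x^*-Ur\|^2\le C_0\mu$. Hence $\|x^*\|\le R$ for small $\mu$.

Put $R_1=R+\sqrt{2b/c}$. If $\|w\|\ge R_1$, then $f(w)-f^*\ge b$ by P2. Otherwise (4.2), (4.6) and (4.7) give $f(w)-f^*\ge b-\gamma_{N+1}\eta R_1-C_0\mu$. $\square$

**Lemma 4.2.** *Let $\mu$ and $\eta$ be small, let $1\le k\le N$, and let $(z,s,f_k(z))$ be the answer to $(x,P)$ for the objective $f_k$. Suppose that*

$$(4.8)\qquad \|Pu_k\|^2\ge\tau-\eta,\qquad |u_k^TPx|\le\eta\|Px\|,\qquad |u_k^TPu_i|\le\eta\quad(i<k),$$

$$(4.9)\qquad |u_j^Tz|\le\eta\|z\|\quad(j>k).$$

*Then it is also the answer to $(x,P)$ for the objective $f_{N+1}$.*

Proof. By Lemma 2.1 it suffices to show that $f_k$ and $f_{N+1}$ have the same value and the same subdifferential at $z$. If $H_k(z)<\mu^{-1}(\|z\|^2-R^2)$, they coincide near $z$ by (4.5). We therefore assume the opposite inequality. Then (4.5) gives $\|z\|^2\le2R^2+2\mu h(0)$.

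Let $\zeta\in R^k$ attain the minimum in (4.3), and put $q=(z-U_k\zeta)/\mu$. For some $\pi\in[0,1]$,

$$s=cz+\pi q+2(1-\pi)z/\mu.$$

Thus $z$, $\zeta$, $q$, $s$ and $Px=\lambda s+Pz$ are bounded in terms of $\mu$ and the fixed data alone.

We first prove that $\zeta_k<\gamma_k/L$. Put

$$a=c\mu+2-\pi,\qquad \beta=\pi/a,\qquad \beta_0=1/(1+c\mu).$$

Then $0\le\beta\le\beta_0$ and $z=\beta U_k\zeta+\mu s/a$. Insert this expression for $z$ into the definition of $q$ and into $\lambda s=P(x-z)$. Since $Ps=s$, we obtain

$$(4.10)\qquad q+\frac{1-\beta}\mu\,U_k\zeta=\frac sa=\frac{Px-\beta PU_k\zeta}{a\lambda+\mu}.$$

We may assume that $\zeta_k>0$. Decreasing $\zeta_k$ by a small $t>0$ increases $h$ by at most $(\gamma_k-\mu)t$. Optimality in (4.3) therefore gives $-u_k^Tq\le\gamma_k-\mu$. Multiplying (4.10) by $u_k^T$ and using (4.8), we get

$$(4.11)\qquad \Big(\frac{1-\beta}\mu+\frac{\beta\tau}{a\lambda+\mu}\Big)\zeta_k\le\gamma_k-\mu+C\eta,$$

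where $C$ depends only on $\mu$ and the fixed data.

Since $a\beta\le1$ and $\beta\le1$, the coefficient of $\zeta_k$ is at least $(1-\beta)/\mu+\beta^2\tau/(\lambda+\mu)$. This expression is nonincreasing in $\beta\in[0,1]$, because $\mu\le\lambda$ and $\tau\le1$. The coefficient is thus at least

$$c\beta_0+\beta_0^2\tau/(\lambda+\mu),$$

which tends to $c+\tau/\lambda>L$ as $\mu\to0$. For small $\mu$ and $C\eta<\mu$, (4.11) yields $\zeta_k<\gamma_k/L$.

It follows that the brackets numbered $k,\dots,N+1$ in (4.1) have negative arguments at $\zeta$. Near $\zeta$, the function $h_0$ is therefore independent of the coordinates $j>k$. In this neighborhood, giving those coordinates values $\xi_j$ changes the expression minimized in $H_{N+1}(z)$ by

$$\sum_{j>k}\Big(\mu|\xi_j|-\frac{\xi_j\,u_j^Tz}\mu+\frac{\xi_j^2}{2\mu}\Big).$$

By (4.9) and the bound on $z$, we have $|u_j^Tz|\le\mu^2$ for small $\eta$, so this sum is nonnegative. Hence $\zeta$ is a local, and by convexity a global, minimizer in $H_{N+1}(z)$. The functions $H_k$ and $H_{N+1}$ thus have the same value and gradient at $z$, and the assertion follows. $\square$

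From now on $N$, $\lambda$, $R$ and $\delta\in(0,1]$ are fixed, $d=\lfloor\delta n\rfloor$, and $n\to\infty$. We consider two cases.

**(C1)** $\mathcal E_N=\mathcal E_N^{\rm det}$, the number $p$ is fixed, and $\tau=\tau_p(\delta)$.

**(C2)** $\mathcal E_N=\mathcal E_N^{\rm ran}$, the number $p=p(n)$ satisfies $\ln p=o(n)$, and $\tau=\delta$.

**Lemma 4.3.** *In both cases, (B1) and (B2) imply $\liminf_n\mathcal E_N(\mathcal F_c)\ge b$.*

Proof. Fix $\varepsilon>0$, and choose $\mu$ and $\eta$ as in Lemmas 4.1 and 4.2. We simulate a deterministic method as follows. After it has posed the subproblems of round $k$, we choose $u_k$ and return their answers for $f_k$. After it has output $w$, we choose $u_{N+1}$.

Suppose that (4.6) holds, and that (4.8) and (4.9) hold for all the subproblems. By Lemma 4.2 and induction on the rounds, the simulation is then the true run on $f_{N+1}$. By Lemma 4.1 its error is at least $b-\varepsilon$.

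These conditions make two demands on each $u_k$. It must be nearly orthogonal to certain vectors known before it is chosen, and these, together with $u_1,\dots,u_{k-1}$, number at most $4pN$. If $k\le N$, it must also satisfy $\|Pu_k\|^2\ge\tau-\eta$ for the $p$ projections of round $k$.

In case (C1), let $Z$ be the span of those vectors and of $u_1,\dots,u_{k-1}$. Apply Theorem 3.1 with a fixed $J\ge4p/\eta^2$. Since $\tau_p$ is left continuous, it supplies a suitable $u_k\perp Z$ for all large $n$, uniformly in the method. For $u_{N+1}$, any unit vector orthogonal to $Z$ will do.

In case (C2), we draw $u_k$ uniformly from the unit sphere of $\{u_1,\dots,u_{k-1}\}^\perp$, as in [17]. We use the following concentration inequality [16, Theorem 5.1.4]. A 1-Lipschitz function on the unit sphere of $R^D$ deviates from its mean by more than $t$ with probability at most $2\exp(-c_0Dt^2)$, where $c_0>0$ is absolute.

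Given the past, the functions $u\mapsto u^Tv/\|v\|$ are 1-Lipschitz with mean zero. The functions $u\mapsto\|Pu\|^2$ are 2-Lipschitz with mean at least $(d-N)/n$, which exceeds $\delta-\eta/2$ for large $n$. So the probability that some condition fails is at most

$$10pN(N+1)\exp\big(-c_0(n-N)\eta^2/16\big)=o(1).$$

The law of $f_{N+1}$ does not depend on the method. Averaging over the seed, we find that every randomized method has expected error at least $(1-o(1))(b-\varepsilon)$ on some member of $\mathcal F_c$. Finally let $\varepsilon\to0$. $\square$

We can now prove the main result.

**Theorem 4.1.** *In each of the cases (C1) and (C2),*

$$\lim_{n\to\infty}\mathcal E_N(\mathcal F)=\frac{\tau R^2}{4\lambda t_N^2}.$$

Proof. The upper bound is (2.2). For the lower bound, take $\theta_1,\dots,\theta_N\in(1/L,1/c)$, $\theta_{N+1}\in(0,1/c)$ and $b_1>0$. Put

$$(4.12)\qquad b_{k+1}=b_k(1-c\theta_k)\Big(1-\frac1{L\theta_k}\Big),\qquad k=1,\dots,N,$$

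and set $\gamma_k=\sqrt{b_k/\theta_k}$ and $r_k=\sqrt{b_k\theta_k}$. Then $\alpha_k>0$, (B2) holds, and

$$\|r\|^2=\sum_{k=1}^{N+1}b_k\theta_k,\qquad b=b_{N+1}(1-c\theta_{N+1}/2).$$

Scale $b_1$ so that $\|r\|<R$ and apply Lemma 4.3. Then let $\|r\|\uparrow R$, $\theta_{N+1}\downarrow0$ and $L\uparrow c+\tau/\lambda$. We conclude that

$$(4.13)\qquad \liminf_n\mathcal E_N(\mathcal F_c)\ge\frac{R^2\,b_{N+1}}{\sum_{k=1}^Nb_k\theta_k}$$

for $L=c+\tau/\lambda$ and all $\theta_1,\dots,\theta_N\in(1/L,1/c)$.

The choice $\theta_k=2\lambda t_k/\tau$ is admissible for small $c$. Since $\mathcal F_c\subset\mathcal F$, we may let $c\to0$ on the right side of (4.13) to bound $\liminf_n\mathcal E_N(\mathcal F)$. In the limit, (4.12) becomes $b_{k+1}=b_k(1-1/(2t_k))$, so that

$$4t_k^2b_{k+1}-4t_{k-1}^2b_k=2t_kb_k.$$

Summation gives $\sum_{k\le N}b_k\theta_k=4\lambda t_N^2b_{N+1}/\tau$, as required. $\square$

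The same construction bounds the linear rate when the modulus is prescribed.

**Theorem 4.2.** *Assume (C1) or (C2), fix $c>0$, and put $\kappa=\tau/(c\lambda)$. Then*

$$\liminf_{n\to\infty}\mathcal E_N(\mathcal F_c)\ge cR^2\Big(1-\frac1{\sqrt{1+\kappa}}\Big)^{2N}.$$

*If $\kappa\ge1$ and $0<\varepsilon\le cR^2/2$, then the least $N$ with $\limsup_n\mathcal E_N(\mathcal F_c)\le\varepsilon$ lies between two positive absolute multiples of $\sqrt\kappa\,\ln(cR^2/\varepsilon)$.*

Proof. In (4.13) take $\theta_k=(cL)^{-1/2}$, and put $\rho=1-\sqrt{c/L}=1-(1+\kappa)^{-1/2}$. Then $b_{k+1}=\rho^2b_k$ and $\sum_{k\le N}b_k\theta_k\le b_1\theta_1/(1-\rho)=b_1/c$. This proves the first assertion.

Since $-\ln\rho\le(1-\rho)/\rho$, accuracy $\varepsilon$ requires

$$N\ge\tfrac12\big(\sqrt{1+\kappa}-1\big)\ln(cR^2/\varepsilon).$$

By (2.3), $\lceil4\sqrt\kappa\,\rceil\,\lceil\log_8(cR^2/\varepsilon)\rceil$ rounds suffice. $\square$

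**Remarks.**

(i) The value in Theorem 4.1 is attained with subspaces that never change and with one synchronization, at the end. Adapting the matrices and communicating after every round do not improve the limiting worst case.

(ii) The synchronization step of [15] minimizes $F$ over a subspace $S$ of dimension at most $p+1$. In case (C1) the lower bounds persist if, after each round $k$, the method is given the whole restriction of $F$ to one such subspace at no cost. Indeed, include $S$ in $Z$ at all later steps. Two completions of $u_1,\dots,u_k$ that are orthogonal to $S$ differ by an orthogonal map fixing $S$ and $u_1,\dots,u_k$ pointwise. By (4.3) and (4.4), they give the same restriction of $F$ to $S$, so the simulation can supply it.

(iii) For a prescribed modulus we have determined only the order of the number of rounds. The exact constant remains open.

**5. Appendix.** We prove Proposition 2.1. The two complements and the "spectral tetris" construction below are those of Casazza, Fickus, Mixon, Wang and Zhou [3]. The quadratic invariant is taken from Fickus, Mayo and Watson [8].

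Call $(n,d)$ *tight* if $R^n$ has $p$ projections of rank $d$ with average $(d/n)I$. Tightness is preserved by the involutions

$$(5.1)\qquad (n,d)\mapsto(n,n-d),\qquad (n,d)\mapsto(pd-n,d)\quad(\text{if }pd>n).$$

For the first, replace $P_l$ by $I-P_l$. For the second, put $\alpha=pd/n$ and let $\Gamma$ be the Gram matrix of the concatenated orthonormal bases of the ranges. Then $\Gamma/\alpha$ is a projection of rank $n$. Hence $(\alpha I-\Gamma)/(\alpha-1)$ is a positive multiple of a projection of rank $pd-n$, and its diagonal blocks are identities. It is therefore the Gram matrix of a tight system in $R^{pd-n}$.

*The gaps of $T_p$.* The composition of the maps (5.1) is the linear map $\Theta(n,d)=(p(n-d)-n,\,n-d)$, of determinant $1$. Put $w_0=(1,0)$, $w_1=(p,1)$, and $w_{j+2}=\Theta w_j$ as long as $\delta_{j+2}$ is defined. Each $w_j$ is tight, and by (3.1) its ratio $d/n$ is $\delta_j$. Moreover, $\det(w_j,w_{j+1})=1$ for $j=0,1$, and hence for all $j$.

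Any $(n,d)$ with $\delta_j\le d/n\le\delta_{j+1}$ is thus a nonnegative integer combination of $w_j$ and $w_{j+1}$. The corresponding direct sum satisfies

$$\delta_jI\preceq\frac1p\sum_lP_l\preceq\delta_{j+1}I.$$

This settles $d/n\in(\delta_j,\delta_{j+1}]$. Passing to $I-P_l$ settles $d/n\in(1-\delta_{j+1},1-\delta_j]$.

*The central interval.* In the remaining case $pd(n-d)-n^2\ge0$, so $p\ge4$. We show that $(n,d)$ is tight. The quantity $pd(n-d)-n^2$ is invariant under (5.1), and its nonnegativity forces $0<d<n<pd$. By applying (5.1) as long as $n+d$ decreases, we may assume that $\alpha=pd/n\in[2,p/2]$.

Define unit vectors $\varphi_1,\dots,\varphi_{pd}$ in terms of the standard basis $e_i$. For each $1\le i<n$ with $\xi=i\alpha-\lfloor i\alpha\rfloor>0$, let the vectors numbered $\lfloor i\alpha\rfloor+1$ and $\lfloor i\alpha\rfloor+2$ be

$$\sqrt{\xi/2}\,e_i\pm\sqrt{1-\xi/2}\,e_{i+1}.$$

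These pairs of indices are disjoint because $\alpha\ge2$. For every other $j$, put $\varphi_j=e_{\lceil j/\alpha\rceil}$.

Assign the interval $[j-1,j]$ to $\varphi_j$. Each pair, and each remaining vector, contributes a diagonal matrix to $\sum_j\varphi_j\varphi_j^T$. Its $i$th entry is the length of the part of the assigned intervals that lies in $[(i-1)\alpha,i\alpha]$. Hence $\sum_j\varphi_j\varphi_j^T=\alpha I$.

Each coordinate is nonzero only within a run of at most $\lceil\alpha\rceil+2\le p$ consecutive vectors. So each residue class of indices modulo $p$ gives $d$ orthonormal vectors. The projections onto their spans have average $(d/n)I$. $\square$
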